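\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\calz}{{\mathcal Z}}
\newcommand{\veps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the tail of a random coefficient INAR(1) process with regularly varying innovations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the innovations of a random coefficient INAR(1) process have a regularly varying tail of index $-\alpha<0$, and that the thinning probability $\phi$ is not almost surely equal to one. Roitershtein and Zhong showed that the tail of the limiting distribution is then asymptotic to $(1-E[\phi^\alpha])^{-1}$ times the tail of the innovations. We give a short, self-contained proof. Inverting the thinning operation yields an exact linear equation for the tail, and the theorem follows from this equation by the law of large numbers, one induction, and Fatou's lemma.
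\end{abstract}
{\em MSC2020:} 60J80, 60K37, 60G70, 62M10.\\
{\em Keywords:} INAR models, binomial thinning, random environment, regular variation, duality.

\section{Introduction}
\label{intro}
This note concerns the {\em random coefficient integer-valued autoregressive process of order one}, or RCINAR(1), of Zheng, Basawa, and Datta \cite{ZBD}. Its purpose is to give an elementary proof of the theorem of Roitershtein and Zhong \cite[Theorem~2.5]{RZ} on the tail of the limiting distribution when the innovations are regularly varying.

The process is driven by two independent i.i.d.\ sequences: $\Phi=(\phi_n)_{n\in\zz}$, with values in $[0,1]$, and $\calz=(Z_n)_{n\in\zz}$, with values in $\zz_+=\{0,1,2,\ldots\}$. Given $(\Phi,\calz)$, let $B_{n,k}$, $n\in\zz$, $k\in\nn$, be independent Bernoulli variables, where $B_{n,k}$ has mean $\phi_n$. Set $X_0=0$ and
\begin{equation}
\label{model}
X_n=\sum_{k=1}^{X_{n-1}}B_{n,k}+Z_n,\qquad n\in\nn.
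\end{equation}
The sum is the {\em binomial thinning} of $X_{n-1}$ \cite{SvH}. One can view $X_n$ as the size of a population in which, at time $n$, every member survives with probability $\phi_n$ and $Z_n$ immigrants arrive. Thus \eqref{model} is a branching process with immigration in a random environment. It is also an integer-valued version of the recursion $Y_n=\phi_nY_{n-1}+Z_n$, for which the corresponding tail theorem is due to Grincevi\v{c}ius \cite{Gri} and Grey \cite{Grey}.

We know of two earlier proofs that allow random $\phi_n$. Each follows a proof for the real-valued recursion. Roitershtein and Zhong \cite{RZ} use Chernoff bounds to find the tail of a thinned variable given $\Phi$, iterate this, and average over $\Phi$. Then, following Grey, they enclose the limiting law between two stochastically monotone sequences with specially chosen initial laws. Kevei \cite{Kevei} treats general offspring distributions and also proves a converse. He compares the series representing the limiting law with the series for the real-valued recursion, using moment inequalities for centered sums, Breiman's lemma, and estimates from the proof of the Grincevi\v{c}ius--Grey theorem in \cite[Section~2.4.3]{BDM}. For non-random environments see Basrak, Kulik, and Palmowski \cite{BKP} and Foss and Miyazawa \cite{FM}. The latter paper works, as we do, with the fixed point equation rather than with the series, and derives asymptotic inequalities from it by means of random walk estimates.

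These arguments replace the thinned variable by its conditional mean, and so they have to bound the probability of a large error. We avoid this step. We ask instead how large the population must be for the next generation to exceed a level $t$. The answer is a random threshold $T_t$, and the tails $F$ of $Z_0$ and $G$ of the limiting law satisfy the exact equation
\[
G(t)=F(t)+E[G(T_t)].
\]
Because thinning never increases a population, the strong law of large numbers, with no rate of convergence, is enough to analyze this equation. We need no large deviation or moment inequalities, Potter bounds, series expansion, or comparison process. All $\alpha>0$ are treated at once, and the existence of the limiting law is obtained along the way. The argument does use that $B_{n,k}\le 1$, and we do not reprove Kevei's more general theorem.

The devices that we combine are classical. Passing from a monotone recursion to its inverse is the duality of Siegmund \cite{Sieg} and of Asmussen and Sigman \cite{AS}. The last inequality in \eqref{conv} is the usual splitting for a sum of two regularly varying variables \cite[Section~VIII.8]{Feller}. The induction giving \eqref{bound} is modeled on the proof of Kesten's bound for subexponential distributions \cite[Lemma~1.3.5]{EKM}, and comparing the upper and lower limits of a ratio of tails is a familiar step in that theory. No result from these sources is assumed below.

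\section{Statement of results}
\label{results}
We first list the assumptions and then state the theorem, which is proved in Section~\ref{proofs}. An auxiliary proposition, not needed for that proof, is proved in the Appendix.

\paragraph{Assumptions on the coefficients.}
A function $h$ is regularly varying with index $\alpha$ if $h(\lambda t)/h(t)\to\lambda^\alpha$ as $t\to\infty$, for every $\lambda>0$.

\begin{assume}
\label{assume}
\mbox{}
\begin{itemize}
\item[(A1)] $P(\phi_0=1)<1$.
\item[(A2)] $\lim_{t\to\infty}h(t)P(Z_0>t)=1$, where $h$ is regularly varying with index $\alpha>0$.
\end{itemize}
\end{assume}
These are the hypotheses of \cite{RZ}, without the additional normalization (A3) of $h$ that is made there. The law of $\phi_0$ may have atoms at both $0$ and $1$.

\paragraph{The limiting distribution and its tail.}
We write $\Rightarrow$ for convergence in distribution.

\begin{theorem}[Roitershtein and Zhong]
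\label{main}
Let Assumption~\ref{assume} hold. Then $X_n\Rightarrow X_\infty$ for a $\zz_+$-valued random variable $X_\infty$, and
\[
\lim_{t\to\infty}h(t)\,P(X_\infty>t)=\frac{1}{1-E[\phi_0^\alpha]}\in(0,\infty).
\]
\end{theorem}

The other descriptions of $X_\infty$ used in \cite{RZ} are standard. We record them for completeness.

\begin{proposition}
\label{ident}
Let Assumption~\ref{assume} hold.
\begin{itemize}
\item[(a)] For any $\zz_+$-valued initial state, the solution of \eqref{model} converges in distribution to $X_\infty$. The law of $X_\infty$ is the only stationary law of \eqref{model}.
\item[(b)] $X_\infty$ has the law of $\sum_{k\le0}N_k$, where, given $(\Phi,\calz)$, the $N_k$ are independent binomial variables with parameters $Z_k$ and $\phi_{k+1}\cdots\phi_0$ (an empty product equals one).\footnote{This is the series in \cite[Proposition~2.3]{RZ}. Its terms share the environment, so we read the independence stated there as conditional on $\Phi$.}
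\end{itemize}
\end{proposition}

\section{Proof of the main result}
\label{proofs}
Write $\phi=\phi_0$, $Z=Z_0$, $m=E[\phi^\alpha]$, and
\[
F(t)=P(Z>t),\qquad G_n(t)=P(X_n>t).
\]
All tail functions are zero at $t=\infty$. By (A1), $m<1$. By (A2), $F$ is positive on $[0,\infty)$ and regularly varying with index $-\alpha$. Until the last line of the proof, $t$ ranges over $\zz_+$.

\subsection{A linear equation for the tails}
Let $S_j=B_{0,1}+\cdots+B_{0,j}$, with $S_0=0$, and define
\[
\tau_t=\sup\{j\ge0:S_j\le t\},\qquad
T_t=\begin{cases}\tau_{t-Z}&\text{if }Z\le t,\\ \infty&\text{if }Z>t.\end{cases}
\]
Since $S_j\le j$, we have $\tau_t\ge t$. For $x\in\zz_+$, the event $\{S_x+Z>t\}$ is the disjoint union of $\{Z>t\}$ and $\{x>T_t\}$. Moreover, $X_n$ is independent of $(Z,S_1,S_2,\ldots)$, and $S_{X_n}+Z$ has the law of $X_{n+1}$. Hence
\begin{equation}
\label{linear}
G_{n+1}(t)=F(t)+E[G_n(T_t)],\qquad n,t\in\zz_+.
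\end{equation}

\begin{lemma}
\label{key}
Let Assumption~\ref{assume} hold, and put $W_t=F(T_t)/F(t)$. Then, as $t\to\infty$,
\[
t/T_t\to\phi\quad\text{a.s.}\qquad\text{and}\qquad E\bigl[|W_t-\phi^\alpha|\bigr]\to0.
\]
\end{lemma}

\begin{proof}
By the strong law of large numbers, applied given $\Phi$, we have $S_j/j\to\phi$ a.s. Thus, a.s.\ on $\{\phi>0\}$, $\tau_t$ is finite and $S_{\tau_t}=t$, so that $t/\tau_t=S_{\tau_t}/\tau_t\to\phi$. Since $Z$ is finite, $t/T_t\to\phi$ as well. Since $F$ is monotone and regularly varying, this gives $W_t\to\phi^\alpha$. On $\{\phi=0\}$ both limits are trivial, because there $T_t=\infty$ and $W_t=0$ a.s.

By bounded convergence, $\min\{W_t,1\}\to\phi^\alpha$ in $L^1$. It remains to show that $E[(W_t-1)^+]\to0$. We have $W_t=0$ if $Z>t$, and $T_t\ge t-Z$ otherwise. So, if $Z'$ is an independent copy of $Z$ and $\veps\in(0,1)$,
\begin{equation}
\label{conv}
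\begin{split}
F(t)\,E[(W_t-1)^+]&\le E\bigl[F(t-Z)-F(t);\,Z\le t\bigr]\\
&=P(Z\le t,\ Z'\le t,\ Z+Z'>t)\\
&\le 2\bigl(F(t-\veps t)-F(t)\bigr)+F(\veps t)^2.
\end{split}
\end{equation}
Indeed, on the event in the second line, either one of $Z,Z'$ lies in $(t-\veps t,t]$ or both exceed $\veps t$. After division by $F(t)$, the last line tends to $2((1-\veps)^{-\alpha}-1)$ as $t\to\infty$. Now let $\veps\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
By Lemma~\ref{key}, $E[W_t]\to m<1$. Choose $\rho<1$ and $t_0$ such that $E[W_t]\le\rho$ for $t\ge t_0$, and let $K=\max\{1/F(t_0),\,1/(1-\rho)\}$. We claim that
\begin{equation}
\label{bound}
G_n(t)\le KF(t),\qquad n,t\in\zz_+.
\end{equation}
This holds for $G_0=0$. Suppose that it holds for $G_n$. If $t<t_0$, then $G_{n+1}(t)\le1\le KF(t)$. If $t\ge t_0$, then \eqref{linear} gives $G_{n+1}(t)\le(1+K\rho)F(t)\le KF(t)$. This proves \eqref{bound}.

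Since $G_1\ge G_0$, equation \eqref{linear} also shows that $G_n$ increases with $n$. Its limit $G$ is at most $KF$, and so vanishes at infinity. Hence $G$ is the tail of a $\zz_+$-valued variable $X_\infty$, and $X_n\Rightarrow X_\infty$. By monotone convergence,
\begin{equation}
\label{fixed}
G(t)=F(t)+E[G(T_t)].
\end{equation}

Put $r(t)=G(t)/F(t)\in[0,K]$ and $r(\infty)=0$. Dividing \eqref{fixed} by $F(t)$ and using Lemma~\ref{key}, we obtain
\[
r(t)=1+E[W_t\,r(T_t)]=1+E[\phi^\alpha r(T_t)]+o(1),\qquad t\to\infty.
\]
Let $\ell$ and $L$ be the lower and upper limits of $r(t)$ as $t\to\infty$. Almost surely on $\{\phi>0\}$, $T_t$ is eventually finite and tends to infinity. As $r$ is bounded, Fatou's lemma applies in both directions and gives
\[
\ell\ge1+m\ell\qquad\text{and}\qquad L\le1+mL.
\]
Since $\ell\le L<\infty$ and $m<1$, it follows that $\ell=L=1/(1-m)$. Finally, for real $t\ge0$ we have $h(t)P(X_\infty>t)=h(t)F(t)\,r(\lfloor t\rfloor)$, which tends to $1/(1-m)$ by (A2). \qed

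\begin{remark}
The proof does not use the independence of $Z_n$ from $(\phi_n,B_n)$, where $B_n=(B_{n,k})_{k\in\nn}$. It applies unchanged to any coupling of the two, provided that the triples $(\phi_n,B_n,Z_n)$ are i.i.d.
\end{remark}

\section*{Appendix: Proof of Proposition~\ref{ident}}
{\bf (a)} By the argument for \eqref{linear}, the right-hand side of \eqref{fixed} is the tail after one step of the chain started from the law of $X_\infty$. So this law is stationary. Let $X_n^x$ solve \eqref{model} with the same $B_{n,k}$ and $Z_n$, but with initial state $x\in\zz_+$. Then $X_n^x$ is non-decreasing in $x$, and
\[
X_n^x-X_n=\sum_{X_{n-1}<k\le X_{n-1}^x}B_{n,k}.
\]
Hence $E[X_n^x-X_n]=x(E[\phi_0])^n$. For a random initial state $\xi$, it follows that
\[
P(X_n^\xi\ne X_n)\le P(\xi>x)+x(E[\phi_0])^n.
\]
Letting $n\to\infty$ and then $x\to\infty$ gives $X_n^\xi\Rightarrow X_\infty$. In particular, there is no other stationary law.

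\medskip\noindent
{\bf (b)} Induction on $n$ in \eqref{model} gives
\[
E\bigl[(1-s)^{X_n}\,\big|\,\Phi,\calz\bigr]=\prod_{k=1}^n(1-s\,\phi_{k+1}\cdots\phi_n)^{Z_k},\qquad 0\le s<1.
\]
Shifting time by $n$, we see that $X_n$ has the law of $\sum_{-n<k\le0}N_k$. These sums increase to $\sum_{k\le0}N_k$, which therefore has the law of $X_\infty$. \qed

\begin{thebibliography}{99}

\bibitem{AS} S.~Asmussen and K.~Sigman, \emph{Monotone stochastic recursions and their duals}, Probab. Engrg. Inform. Sci. \textbf{10} (1996), 1--20.

\bibitem{BKP} B.~Basrak, R.~Kulik, and Z.~Palmowski, \emph{Heavy-tailed branching process with immigration}, Stoch. Models \textbf{29} (2013), 413--434.

\bibitem{BDM} D.~Buraczewski, E.~Damek, and T.~Mikosch, \emph{Stochastic Models with Power-Law Tails. The Equation $X=AX+B$}, Springer, 2016.

\bibitem{EKM} P.~Embrechts, C.~Kl\"uppelberg, and T.~Mikosch, \emph{Modelling Extremal Events}, Springer, 1997.

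\bibitem{Feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.

\bibitem{FM} S.~Foss and M.~Miyazawa, \emph{Tails in a fixed-point problem for a branching process with state-independent immigration}, Markov Process. Related Fields \textbf{26} (2020), 613--635.

\bibitem{Grey} D.~R. Grey, \emph{Regular variation in the tail behaviour of solutions of random difference equations}, Ann. Appl. Probab. \textbf{4} (1994), 169--183.

\bibitem{Gri} A.~K. Grincevi\v{c}ius, \emph{One limit distribution for a random walk on the line}, Lithuanian Math. J. \textbf{15} (1975), 580--589.

\bibitem{Kevei} P.~Kevei, \emph{Branching processes with immigration in a random environment -- the Grincevi\v{c}ius--Grey setup}, arXiv:2401.03842 (2024).

\bibitem{RZ} A.~Roitershtein and Z.~Zhong, \emph{On random coefficient INAR(1) processes}, Sci. China Math. \textbf{56} (2013), 177--200; arXiv:1204.3316.

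\bibitem{Sieg} D.~Siegmund, \emph{The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes}, Ann. Probab. \textbf{4} (1976), 914--924.

\bibitem{SvH} F.~W. Steutel and K.~van Harn, \emph{Discrete analogues of self-decomposability and stability}, Ann. Probab. \textbf{7} (1979), 893--899.

\bibitem{ZBD} H.~Zheng, I.~V. Basawa, and S.~Datta, \emph{First-order random coefficient integer-valued autoregressive processes}, J. Statist. Plann. Inference \textbf{137} (2007), 212--229.

\end{thebibliography}
\end{document}
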